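# BREGMAN PROJECTION ALGORITHMS AND THE MATRIX–VECTOR COMPLEXITY OF THE SPLIT FEASIBILITY PROBLEM IN $\ell_p$ NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split feasibility problem for a matrix $A:\ell_p^n\to\ell_r^m$ of norm at most one, where $1\le p,r\le\infty$. The two convex sets are known, the first lies in the unit ball, and only products with $A$ and $A^\top$ are counted. We determine the optimal deterministic rate for every pair $(p,r)$, in dimensions exceeding a power of the number $T$ of products. The bounds match up to constants for $1<p,r<\infty$, and up to logarithms of the dimension otherwise. The optimal residual is $T^{-1}$ when $p>1$ and $r<\infty$. It is $T^{-2+1/\min\{2,r\}}$ when $p=1$, and $T^{-1-1/\max\{2,p\}}$ when $r=\infty$. These rates are attained by Bregman algorithms whose kernels are built from Burkholder's function and the past iterates. The lower bounds extend to randomized algorithms, except possibly when $p=1,\ r<2$ or $p>2,\ r=\infty$.

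**Keywords.** Bregman projection; Burkholder function; Matrix–vector complexity; Self-adaptive stepsize; Split feasibility problem.

## 1. Introduction

Let $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ be nonempty closed convex sets, and let $A$ be an $m\times n$ matrix. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $\hat x$ such that
$$\hat x\in C\quad\text{and}\quad A\hat x\in Q.\tag{1.1}$$
The standard method is Byrne's CQ algorithm [2]. López et al. [3] equipped it with a self-adaptive stepsize, and Schöpfer et al. [4] extended it to Banach spaces. Hao and Zhao [5] studied the Bregman version
$$x_{k+1}=\Pi_C^f(\nabla f)^{-1}\big(\nabla f(x_k)-\lambda_kA^\top(I-P_Q)Ax_k\big)\tag{1.2}$$
and proved its weak convergence in Hilbert spaces for strongly convex kernels $f$ with weakly sequentially continuous gradient.

Their experiment, in which $Q$ is a box, favors the Kullback–Leibler distance over the Euclidean one. The natural norms for the entropy and for a box are those of $\ell_1$ and $\ell_\infty$. This raises two questions. How fast can (1.1) be solved in a given pair of norms, and which Bregman distances achieve that speed?

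Let $1\le p,r\le\infty$. **Throughout, $q$ is the conjugate exponent of $r$**, and $\mathbb B_p$ is the unit ball of $\ell_p$. We call an instance *admissible* if it has a solution and
$$0\in C\subset\mathbb B_p,\qquad \|A\|_{p\to r}\le1.$$
Any consistent instance with bounded $C$ takes this form after translation and scaling. An algorithm knows $C$ and $Q$, computes at most $T$ adaptively chosen products $Ax$ or $A^\top y$, and returns a point $x\in C$. Other computations are not counted. Its residual is $\operatorname{dist}_r(Ax,Q)$.

For $p\le2\le r$, Nemirovski's mirror-prox method [6] gives residual $O(1/T)$, with logarithmic factors at the endpoints. This is optimal for $p=r=2$ [7]; see [8, 9, 10] for randomized lower bounds for Euclidean linear systems.

For $p>2$ or $r<2$, one of the two unit balls has no strongly convex kernel with dimension-free constants, and the classical rates deteriorate. For instance, when $r=2<p$, the method of [11] applied to the squared residual gives $T^{-1/2-1/p}$. That method is optimal for general smooth convex functions [12]. For $\ell_\infty$ regression, Sherman [13] obtained the rate $1/T$ up to logarithms, but his algorithm also uses the matrix $(|A_{ij}|)$.

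Recently, Karmarkar, O'Carroll and Sidford [14] reached $T^{-3/2}$, up to logarithms, for matrix games between a simplex and either a simplex or a Euclidean ball. This matches deterministic lower bounds of Kornowski and Shamir [15]. These games correspond to $(p,r)=(1,2)$, $(2,\infty)$ and $(1,\infty)$.

We treat all pairs $(p,r)$ and arbitrary convex sets. Put
$$\alpha(p,r)=\begin{cases}1,&p>1\text{ and }r<\infty,\\ 2-1/\min\{2,r\},&p=1,\\ 1+1/\max\{2,p\},&r=\infty.\end{cases}\tag{1.3}$$
Theorem 6.1 shows that the optimal deterministic residual is of order $T^{-\alpha(p,r)}$ once the dimension exceeds a power of $T$. Logarithms of the dimension are lost only when $p$ or $r$ belongs to $\{1,\infty\}$. Thus the Hilbert space exponent is attainable in every pair of norms, and it can be exceeded only when $p=1$ or $r=\infty$. The lower bounds also cover randomized algorithms, except on the segments $p=1,\ r<2$ and $p>2,\ r=\infty$, where we leave the randomized rate open.

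The main tool is a family of convex kernels, derived from Burkholder's function [16], that controls the coordinatewise square function of the iterates. We use these kernels for the primal iterates, for the dual iterates and, on the two exceptional edges, to learn the columns of $A$.

Several ingredients have precedents. Foster, Rakhlin and Sridharan [17] used Burkholder functions in online learning to obtain regret bounds in terms of the gradients. Coordinate weights driven by the movement of the iterates appear in [18]. Our two-step iteration follows [6], and extragradient or proximal steps with a learned model of the matrix are used in [14, 19]. The lower bounds build on the resisting oracle of [7] and the Gaussian conditioning of [8]. We claim no novelty for them at the pairs studied before.

Section 2 collects the tools. Section 3 constructs the kernels and proves the rate $1/T$. Section 4 obtains the faster rates with a self-adaptive stepsize. Section 5 proves the lower bounds, and Section 6 combines the results.

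## 2. Preliminaries

The $i$th coordinate of a vector $x$ is $x(i)$, and powers of vectors are taken coordinatewise. We write $\iota_C$ for the indicator function of $C$ and $\sigma_Q$ for the support function of $Q$. For $1<p<\infty$, set
$$\beta_p=\max\{p-1,\ 1/(p-1)\}\ge1.$$
Conjugate exponents have the same constant, so $\beta_q=\beta_r$.

Let $f$ be finite, strictly convex and supercoercive. The minimizer of $f-\langle\eta,\cdot\rangle$ over $C$ is the Bregman projection of $(\partial f)^{-1}\eta$ onto $C$, where the Bregman distance is formed with the subgradient $\eta$.

A *path* is a sequence of vectors $x_0=0,x_1,x_2,\dots$. Its increments and its square function are
$$\Delta x_k=x_k-x_{k-1},\qquad S_k^x=\Big(\sum_{j=1}^k(\Delta x_j)^2\Big)^{1/2},\qquad S_0^x=0.$$

We use two classical results.

**Lemma 2.1** (Burkholder [16]). *Let $1<p<\infty$, $\beta=\beta_p$ and $\gamma=p\beta^{-1}(\beta+1)^{1-p}$. For $\xi\in\mathbb R$ and $s\ge0$, define*
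$$U(\xi,s)=\gamma\,(\beta|\xi|-s)(|\xi|+s)^{p-1}.$$
*Then $U(\xi,s)\le|\xi|^p-(s/\beta)^p$. Moreover, if $a,a',b,b'$ belong to a real Hilbert space and $\|b'\|\le\|a'\|$, then $t\mapsto U(\|a+ta'\|,\|b+tb'\|)$ is convex.*

Here $U$ is Burkholder's function multiplied by $-\beta^{-p}$.

**Lemma 2.2** (Grothendieck–Krivine [20, Theorem 1.f.14]). *For $1\le p,r\le\infty$ and any finite family of vectors $v_k$,*
$$\Big\|\Big(\sum_k(Av_k)^2\Big)^{1/2}\Big\|_r\le K_G\|A\|_{p\to r}\Big\|\Big(\sum_kv_k^2\Big)^{1/2}\Big\|_p,$$
*where $K_G<2$ is Grothendieck's constant.*

We also need an estimate for weighted square functions.

**Lemma 2.3.** *Let $1\le q<\infty$ and $\kappa=\max\{2,q\}$. Let $y_0,\dots,y_l$ be a path with square function $S_k$, and suppose that $\|S_l\|_q\le K$. Put $\tau_k=(\|S_k\|_q^q-\|S_{k-1}\|_q^q)/K^q$. Then $\sum_k\tau_k\le1$ and, for all scalars $c_k$,*
$$\Big\|\Big(\sum_kc_k^2(\Delta y_k)^2\Big)^{1/2}\Big\|_q\le\sqrt2\,K\Big(\sum_kc_k^2\tau_k^{2/\kappa}\Big)^{1/2}.$$

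*Proof.* The first assertion follows by telescoping. If $q\ge2$, then $|\Delta y_k|^q\le S_k^q-S_{k-1}^q$, so $\|\Delta y_k\|_q\le K\tau_k^{1/q}$. The triangle inequality in $\ell_{q/2}$ gives the estimate.

If $q<2$, the convexity of $t\mapsto t^{2/q}$ gives $(\Delta y_k)^2\le2S_l^{2-q}(S_k^q-S_{k-1}^q)$. Let $w=\sum_kc_k^2(S_k^q-S_{k-1}^q)$. By Hölder's inequality, the square of the left side is at most
$$2\|S_l\|_q^{2-q}\|w\|_1\le2K^2\sum_kc_k^2\tau_k.\qquad\square$$

## 3. The Bregman Projection Algorithm

We first construct the kernels. Fix $1<p<\infty$, keep the notation of Lemma 2.1, and put $\theta=\beta-p+1\ge0$. For $\xi\ne0$, the derivative of $U$ with respect to $\xi$ is
$$H(\xi,s)=\gamma\operatorname{sgn}(\xi)\big[\theta R^{p-1}+(p-1)(\beta+1)|\xi|R^{p-2}\big],\qquad R=|\xi|+s.\tag{3.1}$$
Let $H(0,s)=[-\gamma\theta s^{p-1},\gamma\theta s^{p-1}]$ be the interval between the one-sided limits. The *$p$-kernel* of a path $x_0,\dots,x_{k-1}$ is
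$$f_k^x(v)=\sum_i\int_0^{v(i)}H\Big(\xi,\sqrt{S_{k-1}^x(i)^2+(\xi-x_{k-1}(i))^2}\Big)\,d\xi.\tag{3.2}$$

**Lemma 3.1.** *For every path, the following statements hold.*

(i) *Each $f_k^x$ is finite, strictly convex and supercoercive.*

(ii) *$\partial f_1^x(0)=\{0\}$, and $\partial f_k^x(x_k)=\partial f_{k+1}^x(x_k)=\prod_iH(x_k(i),S_k^x(i))$ for $k\ge1$.*

(iii) *If $\zeta_0=0$ and $\zeta_j\in\partial f_j^x(x_j)$ for $1\le j\le k$, then, for every $u$,*
$$\sum_{j=0}^{k-1}\langle\zeta_j,\Delta x_{j+1}\rangle+\langle\zeta_k,u-x_k\rangle\le\|u\|_p^p-\big(\|S_k^x\|_p/\beta_p\big)^p.\tag{3.3}$$

*Proof.* Regard the bracket in (3.1) as a function of $|\xi|$ and $R$, with $0<|\xi|\le R$. It is positive and strictly increasing in $|\xi|$. It is also nondecreasing in $R$. This is clear for $p\ge2$, and for $p<2$ its derivative in $R$ is $p(2-p)R^{p-3}(R-|\xi|)\ge0$.

The square root in (3.2) is $1$-Lipschitz in $\xi$. Hence $R$ is a nondecreasing function of $|\xi|$ on each half-line, and the integrand is strictly increasing. Its absolute value is at least $\gamma p\beta|\xi|^{p-1}$, which is its value for $R=|\xi|$. This proves (i). Statement (ii) follows by evaluating the integrand, or its one-sided limits, at $x_k(i)$.

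For (iii), apply Lemma 2.1 in $\mathbb R^2$ with $a=(\xi,0)$, $a'=(\delta,0)$, $b=(s,0)$ and $b'=(0,\delta)$. For $\xi\neq0$ and $s>0$, the tangent inequality at $t=0$ gives
$$H(\xi,s)\,\delta\le U\big(\xi+\delta,\sqrt{s^2+\delta^2}\big)-U(\xi,s).$$
By limits and convex combinations, this holds for all $\xi$, all $s\ge0$ and every element of $H(\xi,s)$. Sum it over the coordinates and along the path $x_0,\dots,x_k,u$. Since $U(0,0)=0$, the left side of (3.3) is at most $\sum_iU(u(i),s_i)$ for some $s_i\ge S_k^x(i)$. The first part of Lemma 2.1 finishes the proof. $\square$

We state the algorithms for the saddle function
$$\Phi(x,y)=\langle y,Ax\rangle+g(x)-h(y)$$
under the following conditions.

**Condition 3.1.** The functions $g$ and $h$ are proper, convex and lower semicontinuous, with $0\in\operatorname{dom}g\subset\mathbb B_p$ and $0\in\operatorname{dom}h\subset\mathbb B_q$.

**Condition 3.2.** $\|A\|_{p\to r}\le1$.

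For $z=(x,y)$, write $\varphi(z)=g(x)+h(y)$, and for a matrix $M$ write $F_Mz=(M^\top y,-Mx)$. For $z\in\operatorname{dom}\varphi$, define
$$\operatorname{gap}(z)=\sup_{y'}\Phi(x,y')-\inf_{x'}\Phi(x',y).$$
The SFP corresponds to $g=\iota_C$ and $h=\sigma_Q+\iota_{\mathbb B_q}$. In that case $\sup_{y'}\Phi(x,y')=\operatorname{dist}_r(Ax,Q)$ for $x\in C$, so
$$\operatorname{dist}_r(Ax,Q)-\min_{x'\in C}\operatorname{dist}_r(Ax',Q)\le\operatorname{gap}(z).\tag{3.4}$$

In the rest of this section, $1<p,r<\infty$. For a path $z_k=(x_k,y_k)$, let $f_k(z)=f_k^x(x)+f_k^y(y)$ be the sum of the $p$-kernel of its first component and the $q$-kernel of its second.

**Algorithm 3.1** (Bregman Projection Algorithm with Burkholder Kernels). Set $z_0=\zeta_0=0$ and $\lambda=1/(100\beta_p\beta_q)$. For $t=1,\dots,N$, and successively for $k=2t-1$ and $k=2t$, compute
$$z_k=\arg\min_z\big\{f_k(z)+\lambda\varphi(z)-\langle\zeta_{2t-2}-\lambda F_Az_{k-1},z\rangle\big\}.$$
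Choose $\zeta_k\in\partial f_k(z_k)$ satisfying the optimality condition
$$\zeta_{2t-2}-\zeta_k\in\lambda\big(F_Az_{k-1}+\partial\varphi(z_k)\big).$$
Return $\bar z_N=\frac1N\sum_{t=1}^Nz_{2t-1}$.

The steps are well defined by Lemma 3.1(i) and the sum rule for subdifferentials. With Section 4 in mind, we analyze the more general relations
$$\zeta_{2t-2}-\zeta_{2t-1}\in\lambda_t\big(F_Az_{2t-2}+F_{M_t}\Delta z_{2t-1}+\partial\varphi(z_{2t-1})\big),\tag{3.5}$$
$$\zeta_{2t-2}-\zeta_{2t}\in\lambda_t\big(F_Az_{2t-1}+\partial\varphi(z_{2t})\big).\tag{3.6}$$
Here $z_0=\zeta_0=0$, $\zeta_k\in\partial f_k(z_k)$, $\lambda_t>0$, and the $M_t$ are arbitrary matrices. Algorithm 3.1 is the case $M_t=0$, $\lambda_t=\lambda$. Put $\Lambda_t=\sum_{s\le t}\lambda_s$, $\bar z_t=\Lambda_t^{-1}\sum_{s\le t}\lambda_sz_{2s-1}$, and
$$\mathcal E_t=\sum_{s=1}^t\lambda_s\big[\langle\Delta y_{2s},(A-M_s)\Delta x_{2s-1}\rangle-\langle\Delta y_{2s-1},(A-M_s)\Delta x_{2s}\rangle\big].\tag{3.7}$$

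**Lemma 3.2.** *Assume Condition 3.1, (3.5) and (3.6). Suppose that, for each $t\le N$, the bounds*
$$\|S_{2t}^x\|_p\le7\beta_p,\qquad\|S_{2t}^y\|_q\le7\beta_q\tag{3.8}$$
*imply $\mathcal E_t\le1$. Then (3.8) holds for all $t\le N$, and $\operatorname{gap}(\bar z_N)\le3/\Lambda_N$.*

*Proof.* For $z,u\in\operatorname{dom}\varphi$, let $\Psi(z,u)=\varphi(z)-\varphi(u)-\langle F_Az,u\rangle$. This function is convex in $z$, and $\operatorname{gap}(z)=\sup_u\Psi(z,u)$. Also $\Psi(z,z)=0$, because $\langle F_Az,z\rangle=0$.

First, we estimate one iteration. Write $v=z_{2s-1}$ and $w=z_{2s}$. The subgradient inequalities for (3.5) and (3.6), tested at $w$ and at $u$ respectively, give
$$\lambda_s\big[\varphi(v)-\varphi(w)+\langle F_Av,v-w\rangle\big]\le\langle\zeta_{2s-1}-\zeta_{2s-2},w-v\rangle-\lambda_s\langle F_{A-M_s}\Delta z_{2s-1},\Delta z_{2s}\rangle,$$
$$\lambda_s\big[\varphi(w)-\varphi(u)+\langle F_Av,w-u\rangle\big]\le\langle\zeta_{2s}-\zeta_{2s-2},u-w\rangle.$$
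Adding them, with $\mathcal E_0=0$, we obtain
$$\begin{aligned}\lambda_s\Psi(z_{2s-1},u)\le{}&\langle\zeta_{2s},u-z_{2s}\rangle-\langle\zeta_{2s-2},u-z_{2s-2}\rangle\\&+\langle\zeta_{2s-2},\Delta z_{2s-1}\rangle+\langle\zeta_{2s-1},\Delta z_{2s}\rangle+\mathcal E_s-\mathcal E_{s-1}.\end{aligned}$$

Next, sum over $s\le t$ and apply (3.3) to both components. Since $u\in\mathbb B_p\times\mathbb B_q$, the convexity of $\Psi(\cdot,u)$ yields
$$0\le\Lambda_t\operatorname{gap}(\bar z_t)\le2+\mathcal E_t-\Big(\frac{\|S_{2t}^x\|_p}{\beta_p}\Big)^p-\Big(\frac{\|S_{2t}^y\|_q}{\beta_q}\Big)^q.\tag{3.9}$$

Finally, we show by induction that $\|S_{2t}^x\|_p\le3\beta_p$ and $\|S_{2t}^y\|_q\le3\beta_q$. This is trivial for $t=0$. Every increment has norm at most $2$, so these bounds at $t-1$ imply (3.8) at $t$. Hence $\mathcal E_t\le1$, and (3.9) gives the bounds at $t$. At $t=N$, (3.9) also gives the estimate for the gap. $\square$

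**Theorem 3.1.** *Let $1<p,r<\infty$, and let Conditions 3.1 and 3.2 be satisfied. Algorithm 3.1 uses at most $4N$ products with $A$ or $A^\top$, and*
$$\operatorname{gap}(\bar z_N)\le\frac{300\,\beta_p\beta_r}{N}.$$

*Proof.* Each iteration evaluates $F_A$ twice. In (3.7), each of $\Delta x_1,\dots,\Delta x_{2t}$ and $\Delta y_1,\dots,\Delta y_{2t}$ occurs exactly once. Apply the Cauchy–Schwarz inequality in each coordinate, then Hölder's inequality and Lemma 2.2:
$$\mathcal E_t\le\lambda\Big\|\Big(\sum_{k\le2t}(A\Delta x_k)^2\Big)^{1/2}\Big\|_r\|S_{2t}^y\|_q\le2\lambda\|S_{2t}^x\|_p\|S_{2t}^y\|_q.$$
Under (3.8), this is at most $98/100$. Lemma 3.2 applies with $\Lambda_N=\lambda N$. $\square$

**Remark 3.1.** Each step of Algorithm 3.1 splits into independent problems for $x$ and $y$. For the SFP, the first is a Bregman projection onto $C$, as in (1.2), with a separable kernel. When $p=r=2$, we have $f_k(z)=\|z\|_2^2$ and recover the extragradient method.

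## 4. Self-Adaptive Stepsize

In this section, Conditions 3.1 and 3.2 hold with $p=1$ and $1<r<\infty$. Thus each column $a^i$ of $A$ satisfies $\|a^i\|_r\le1$. We take much longer steps by using a model $M_t$ of $A$, built from the products already computed.

Let $L=\ln\max\{n,8\}$ and $\hat p=L/(L-1)$. Then $\beta_{\hat p}=L-1$ and $\|x\|_{\hat p}\le\|x\|_1\le e\|x\|_{\hat p}$ on $\mathbb R^n$. We use the $\hat p$-kernel for $(x_k)$ and the $q$-kernel for $(y_k)$, so Lemma 3.2 is available with $\hat p$ in place of $p$. Set
$$\kappa=\max\{2,q\},\qquad K_x=20L,\qquad K_y=7\beta_q,\qquad\bar\lambda=\frac{N^{1/\kappa}}{1000L\beta_q^2}.$$
We measure the size of the $k$th step by
$$\pi_k=\frac{\|S_k^x\|_1-\|S_{k-1}^x\|_1}{K_x},\qquad\tau_k=\frac{\|S_k^y\|_q^q-\|S_{k-1}^y\|_q^q}{K_y^q}.$$

**Algorithm 4.1** (Bregman Algorithm with a Model and Self-Adaptive Stepsizes). Set $z_0=\zeta_0=0$ and $b_0^i=0\in\mathbb R^m$ for $1\le i\le n$. For $t=1,\dots,N$, perform the following steps.

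1. For each $i$, let $b_t^i$ minimize the $r$-kernel of the path $b_0^i,\dots,b_{t-1}^i$ over the affine set
$$V_t^i=\{b:\ \langle y_k,b\rangle=(A^\top y_k)(i)\ \text{ for }0\le k\le2t-2\}.$$
Let $M_t$ be the matrix with columns $b_t^i$.

2. For a trial stepsize $\lambda>0$, solve (3.5) for $z_{2t-1}$, and let $\omega_t(\lambda)$ be the resulting value of $\pi_{2t-1}+\tau_{2t-1}$. Choose
$$\lambda_t=\max\{\lambda\in(0,\bar\lambda]:\ \omega_t(\lambda)\le4/N\}.\tag{4.1}$$

3. With this stepsize, obtain $(z_{2t-1},\zeta_{2t-1})$ from (3.5) and $(z_{2t},\zeta_{2t})$ from (3.6).

Return $\bar z_N=\Lambda_N^{-1}\sum_{t\le N}\lambda_tz_{2t-1}$.

**Remark 4.1.** The trials in Step 2 require no new products, because $F_Az_{2t-2}$ is computed once. The algorithm accesses $A$ only through the vectors $F_Az_k$. It stores a dense model and solves auxiliary saddle problems exactly, so our bound concerns the number of products and not the running time.

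**Lemma 4.1.** *Algorithm 4.1 is well defined. If $\lambda_t<\bar\lambda$, then $\pi_{2t-1}+\tau_{2t-1}=4/N$.*

*Proof.* Step 1 is well defined by Lemma 3.1(i), since $a^i\in V_t^i$. Write $f=f_{2t-1}$, $w=z_{2t-2}$ and $\zeta=\zeta_{2t-2}$. The operator $\partial(f+\lambda\varphi)+\lambda F_{M_t}$ is maximal monotone with bounded domain, and is therefore surjective [21]. It is also strictly monotone. Thus (3.5) determines a unique point $z=z(\lambda)$, characterized by
$$f(z)+\lambda\varphi(z)+\big\langle\lambda F_Aw+\lambda F_{M_t}(z-w)-\zeta,\ z-u\big\rangle\le f(u)+\lambda\varphi(u)\quad\text{for all }u.\tag{4.2}$$
The points $z(\lambda)$ are bounded, and (4.2) passes to limits by lower semicontinuity. Uniqueness then shows that $z(\lambda)$ is continuous on $(0,\infty)$.

Take $u=w\in\operatorname{dom}\varphi$ in (4.2). Since $\varphi$ is bounded below,
$$f(z(\lambda))-f(w)-\langle\zeta,z(\lambda)-w\rangle\le O(\lambda).$$
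By Lemma 3.1(ii), $\zeta\in\partial f(w)$. Strict convexity therefore gives $z(\lambda)\to w$ as $\lambda\downarrow0$. Hence $\omega_t$ is continuous and tends to zero at zero. So the maximum in (4.1) exists, and the constraint is active unless $\lambda_t=\bar\lambda$. Finally, (3.6) is solved as in Algorithm 3.1. $\square$

**Theorem 4.1.** *Let $p=1$ and $1<r<\infty$, and let Conditions 3.1 and 3.2 be satisfied. Algorithm 4.1 uses at most $4N$ products with $A$ or $A^\top$, and*
$$\operatorname{gap}(\bar z_N)\le\frac{6000\,\beta_r^2\,\ln\max\{n,8\}}{N^{1+1/\max\{2,q\}}}.$$

*Proof.* First, we bound the movement of the model. For the analysis, define $b_{N+1}^i$ by Step 1 as well. At $b_s^i$, the kernel being minimized has a subgradient orthogonal to $V_s^i-V_s^i$. Both $b_{s+1}^i$ and $a^i$ lie in $V_s^i$. So the left side of (3.3) vanishes for the path $(b_s^i)$ with $u=a^i$, and
$$\Big\|\Big(\sum_{s=1}^N(\Delta b_{s+1}^i)^2\Big)^{1/2}\Big\|_r\le\beta_r\|a^i\|_r\le\beta_q.\tag{4.3}$$

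Next, we verify the hypothesis of Lemma 3.2. Suppose that (3.8) holds at $t$, with $\hat p$ in place of $p$. Then $\|S_{2t}^x\|_1\le7eL\le K_x$ and $\|S_{2t}^y\|_q\le K_y$. The vector $a^i-b_{s+1}^i$ is orthogonal to $\Delta y_{2s-1}$ and $\Delta y_{2s}$. Expanding (3.7) by columns therefore gives
$$\mathcal E_t=\sum_i\sum_{s\le t}\lambda_s\big\langle\Delta b_{s+1}^i,\ \Delta x_{2s-1}(i)\,\Delta y_{2s}-\Delta x_{2s}(i)\,\Delta y_{2s-1}\big\rangle.$$
By the Cauchy–Schwarz and Hölder inequalities and (4.3), we have $\mathcal E_t\le\bar\lambda\beta_q(I_1+I_2)$, where
$$I_1=\sum_i\Big\|\Big(\sum_{s\le t}\Delta x_{2s}(i)^2(\Delta y_{2s-1})^2\Big)^{1/2}\Big\|_q,\qquad I_2=\sum_i\Big\|\Big(\sum_{s\le t}\Delta x_{2s-1}(i)^2(\Delta y_{2s})^2\Big)^{1/2}\Big\|_q.$$

Since $\tau_{2s-1}\le4/N$, Lemma 2.3 gives
$$I_1\le\sqrt2K_y(4/N)^{1/\kappa}\|S_{2t}^x\|_1\le3K_xK_yN^{-1/\kappa}.$$
For $I_2$, apply Lemma 2.3 to the path $(y_k)$, and then apply it with exponent $1$ to the path $(x_k)$:
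$$I_2\le\sqrt2K_y\Big\|\Big(\sum_{s\le t}\tau_{2s}^{2/\kappa}(\Delta x_{2s-1})^2\Big)^{1/2}\Big\|_1\le2K_xK_y\Big(\sum_{s\le t}\tau_{2s}^{2/\kappa}\pi_{2s-1}\Big)^{1/2}.$$
Here $\pi_{2s-1}\le4/N$, and $\sum_{s\le t}\tau_{2s}^{2/\kappa}\le N^{1-2/\kappa}$ because $\sum_{k\le 2t}\tau_k\le1$. Thus $I_2\le4K_xK_yN^{-1/\kappa}$, and
$$\mathcal E_t\le7\bar\lambda\beta_qK_xK_yN^{-1/\kappa}=\frac{980}{1000}<1.$$

Finally, Lemma 3.2 gives $\operatorname{gap}(\bar z_N)\le3/\Lambda_N$, together with (3.8) at $t=N$. The latter implies $\sum_{k\le2N}(\pi_k+\tau_k)\le2$. By Lemma 4.1, at most $N/2$ stepsizes are smaller than $\bar\lambda$. Hence $\Lambda_N\ge N\bar\lambda/2$, which proves the theorem. $\square$

## 5. Lower Bounds

All instances in this section have $C=\mathbb B_p$ and $Q=\{b\}$. We begin with a Euclidean statement, in which $e_1$ is the first coordinate vector.

**Lemma 5.1.** *Let $T\ge1$ and $k=2T+2$. Let $G$ be a $k\times k$ matrix with independent standard Gaussian entries. If a randomized algorithm returns $\xi$ after at most $T$ products with $G$ or $G^\top$, then*
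$$\mathbb P\big(\|G\xi-e_1\|_2\le10^{-4}k^{-1/2}\big)\le0.03.$$

*Proof.* Fix the random seed, and append the query $G\xi$.

First, we describe a history that determines all the answers. It specifies subspaces $E,V\subset\mathbb R^k$, initially zero, and the restriction $G|_E$. Conditionally on the history, $G|_{E^\perp}$ is a standard Gaussian map from $E^\perp$ to $V^\perp$. Let $l=\dim E^\perp$. Queries $Gx$ with $x\in E$ and $G^\top y$ with $y\in V$ are already determined. The other queries are handled as follows.

(a) For $Gx$, let $u$ be the normalized projection of $x$ onto $E^\perp$. Reveal $w=Gu$, which is standard Gaussian in $V^\perp$. Add $u$ to $E$.

(b) For $G^\top y$, let $v$ be the normalized projection of $y$ onto $V^\perp$. Reveal $P_{E^\perp}G^\top v=\rho u$, where $\rho>0$ and $\|u\|_2=1$. Also reveal $w=Gu=\rho v+w'$. The variables $\rho,u,w'$ are conditionally independent, $\rho^2\sim\chi_l^2$, $u$ is uniform on the sphere of $E^\perp$, and $w'$ is standard Gaussian in $V^\perp\cap v^\perp$. Add $u$ to $E$ and $v$ to $V$.

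By rotation invariance, both steps preserve the stated conditional law. At the end, $G\xi$ lies in the span $W$ of the revealed vectors $w$.

Next, define a second law $\mathbb P'$ on histories by the same recursion, except that $\rho^2\sim\chi_{l-1}^2$ in (b). Let $\mathcal W_j(Z)$ be the law of $\Gamma\Gamma^\top$, where $\Gamma$ is a standard Gaussian map from $\mathbb R^j$ to a subspace $Z$. Apply decomposition (a) or (b) to such a map with $j=l-1$ and $Z=V^\perp$. It shows that, under $\mathbb P'$, adding an independent matrix of law $\mathcal W_{l-2}(V_{\rm new}^\perp)$ to the next $ww^\top$ produces the conditional law $\mathcal W_{l-1}(V^\perp)$.

Now add to the sum of all the revealed $ww^\top$ a matrix with conditional law $\mathcal W_{l-1}(V^\perp)$, using the final values of $l$ and $V$. By backward induction, the total has law $\mathcal W_{k-1}(\mathbb R^k)$. Its range is a uniformly distributed hyperplane containing $W$. A coordinate of a uniform unit vector in $\mathbb R^k$ has density at most $\sqrt{k/(2\pi)}$. Therefore the event
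$$\Omega=\{\operatorname{dist}_2(e_1,W)\le10^{-4}k^{-1/2}\}$$
satisfies $\mathbb P'(\Omega)\le10^{-4}$.

Finally, the density $D=d\mathbb P/d\mathbb P'$ is the product, over the steps of type (b), of the factors $\rho/\mathbb E'\rho$, with expectations conditional on the past. With $j=l-1\ge T$, we have $\mathbb E'\rho^2=j$ and $\mathbb E'\rho^4=j(j+2)$. Hölder's inequality gives $(\mathbb E'\rho)^2\ge j^2/(j+2)$, so each factor has conditional second moment at most $1+2/T$. Thus $\mathbb E'D^2\le e^2$, and $\mathbb P(\Omega)\le e\sqrt{\mathbb P'(\Omega)}<0.03$. $\square$

**Theorem 5.1.** *Let $1\le p,r\le\infty$. There are $c,\nu>0$, depending only on $p$ and $r$, with the following property. For every randomized algorithm using $T\ge4$ products, there is an admissible instance with $m,n\le T^\nu$ on which, with probability at least $1/2$, the residual is at least*
$$cT^{-1}\quad\text{if }p>1\text{ and }r<\infty,\qquad cT^{-3/2}\quad\text{otherwise}.$$

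*Proof.* Take $k$ and $G$ as in Lemma 5.1. Suppose that fixed matrices $P:\mathbb R^n\to\mathbb R^k$ and $J:\mathbb R^k\to\mathbb R^m$ satisfy
$$\mathbb B_2\subset R\,P(\mathbb B_p),\qquad\|\xi\|_2\le R'\|J\xi\|_r\ \text{ for all }\xi,\qquad\mathbb E\|JGP\|_{p\to r}\le K.$$
Set $A=JGP/(100K)$ and $b=Je_1/(10^4KR)$.

The number $1/\|G^{-1}e_1\|_2$ is the distance from the first row of $G$ to the span of the others. It is distributed as the absolute value of a standard Gaussian variable. Hence, with probability at least $0.98$, both $\|G^{-1}e_1\|_2\le100$ and $\|A\|_{p\to r}\le1$ hold. In that event some $x^*\in\mathbb B_p$ satisfies $Px^*=G^{-1}e_1/(100R)$, so $Ax^*=b$ and the instance is admissible.

The vector $b$ does not depend on $G$, and each product with $A$ or $A^\top$ is simulated by one with $G$ or $G^\top$. On inadmissible inputs, we stop the algorithm after $T$ products and complete it arbitrarily. Apply Lemma 5.1 to $\xi=100RPx$, where $x$ is the output. With probability at least $0.95$, the instance is admissible and
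$$\|Ax-b\|_r\ge\frac{10^{-8}}{KRR'\sqrt k}.\tag{5.1}$$
By averaging, (5.1) holds with probability at least $1/2$ on some fixed admissible instance.

It remains to choose $P$ and $J$. By [22], for $1\le s<\infty$ there is a matrix $J_s$ with $O_s(k^{\max\{1,s/2\}})$ rows such that $\|\xi\|_2\le\|J_s\xi\|_s\le2\|\xi\|_2$ on $\mathbb R^k$.

- If $p>1$, take $P=J_{p'}^\top$ and $R=1$, where $p'$ is conjugate to $p$. If $p=1$, take $P=I$ and $R=\sqrt k$.
- If $r<\infty$, take $J=J_r$ and $R'=1$. If $r=\infty$, take $J=I$ and $R'=\sqrt k$.

Since $\mathbb E\|G\|_{2\to2}\le2\sqrt k$, we may take $K=8\sqrt k$. Then (5.1) proves the theorem unless $(p,r)=(1,\infty)$.

In that case, keep $J=I$ and $R'=\sqrt k$. Split the $k$ coordinates into $\lceil k/l\rceil$ blocks of size at most $l=\lceil\ln k\rceil$. In each block, choose a $1/2$-net of the unit sphere with at most $5^l$ points, and use all these points as the columns of $P$. Then $n\le5k^3$. The convex hull of each net contains the ball of radius $1/2$ in its block, so we may take $R=2\sqrt{\lceil k/l\rceil}$. Every entry of $GP$ is standard Gaussian, so we may take $K=\sqrt{2\ln(2kn)}$. Thus $KRR'=O(k)$, and (5.1) gives the result. $\square$

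**Theorem 5.2.** *Let $1\le p\le r\le\infty$. For every deterministic algorithm using $T$ products, there is an admissible instance with $m=n=(T+1)(T+2)$ on which the residual is at least $\frac12(T+1)^{-1/p-1/q}$.*

*Proof.* Put $k=T+1$, and divide the coordinates into $k$ blocks of size $k+1$. We will choose $u_j,v_j$ supported on block $j$, with $\|u_j\|_{p'}=\|v_j\|_r=1$. With $v_{k+1}=0$, set
$$A=\frac12\sum_{j=1}^k(v_j-v_{j+1})u_j^\top,\qquad b=\frac12k^{-1/p}v_1.$$
Disjointness of the supports and $p\le r$ give $\|A\|_{p\to r}\le1$. There is $x^*\in\mathbb B_p$ with $\langle u_j,x^*\rangle=k^{-1/p}$ for all $j$, and it satisfies $Ax^*=b$. So the instance is admissible.

Fix $v_1$ in advance. We may allow query $t$ to request both $Ax^t$ and $A^\top y^t$. On receiving it, choose $u_t$ orthogonal to $x^1,\dots,x^t$, and $v_{t+1}$ orthogonal to $y^1,\dots,y^t$. The block size permits this. The answers depend only on vectors already chosen, because all later vectors will be orthogonal to this query.

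When the algorithm returns $x$, choose $u_k$ orthogonal to $x^1,\dots,x^T,x$. Then $Ax-b=\sum_jc_jv_j$, where
$$\sum_jc_j=\tfrac12\big(\langle u_k,x\rangle-k^{-1/p}\big)=-\tfrac12k^{-1/p}.$$
Hölder's inequality gives $\|Ax-b\|_r=\|(c_j)\|_r\ge\frac12k^{-1/p-1/q}$. $\square$

## 6. The Optimal Rate

Let $\mathcal R_T(p,r;d)$ be the infimum, over deterministic algorithms using at most $T$ products, of the worst residual on admissible instances with $m,n\le d$. Let $j=3$ if $(p,r)=(1,\infty)$. Otherwise, let $j\in\{0,1,2\}$ count how many of the two exponents $p,r$ belong to $\{1,\infty\}$.

**Theorem 6.1.** *Let $1\le p,r\le\infty$, and let $\alpha=\alpha(p,r)$ be given by (1.3). There are $c,c',\nu>0$, depending only on $p$ and $r$, such that*
$$c\,T^{-\alpha}\le\mathcal R_T(p,r;d)\le c'(\ln d)^j\,T^{-\alpha}$$
*for all $T\ge4$ and $d\ge\max\{8,T^\nu\}$. The upper bound holds for every $d\ge8$.*

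*Unless $p=1,\ r<2$ or $p>2,\ r=\infty$, the lower bound also holds for randomized algorithms: on some admissible instance, the residual is at least $cT^{-\alpha}$ with probability at least $1/2$.*

*Proof.* First, we prove the upper bound. By (3.4), it suffices to bound the gap under Conditions 3.1 and 3.2. Take $N=\lfloor T/4\rfloor$.

In dimension at most $d$, replacing the exponent $\infty$ by $\ln d$, or the exponent $1$ by $\ln d/(\ln d-1)$, changes the norm by a factor at most $e$. Both new exponents have $\beta=\ln d-1$. After such replacements, Conditions 3.1 and 3.2 are restored by rescaling $x$, $y$ and $\Phi$ by absolute constants. There are three cases.

- If $\alpha=1$, replace each endpoint exponent and apply Theorem 3.1.
- If $p=1$ and $r>1$, apply Theorem 4.1, first replacing $r$ by $\ln d$ when $r=\infty$. Here $1+1/\max\{2,q\}=\alpha$.
- If $r=\infty$ and $1<p<\infty$, exchange the two variables in $-\Phi$. This preserves the gap and replaces $A$ by $-A^\top:\ell_1^m\to\ell_{p'}^n$. Theorem 4.1 gives the exponent $1+1/\max\{2,p\}=\alpha$.

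Next, we prove the lower bound. If $p=1,\ r<2$ or $p>2,\ r=\infty$, then $p\le r$ and $\alpha=1/p+1/q$, so Theorem 5.2 applies. In all remaining cases, Theorem 5.1 gives the bound, including for randomized algorithms. $\square$

**Remark 6.1.** When $\alpha>1$, some dependence on the dimension is unavoidable. In the proof of Theorem 5.1, use a $1/2$-net of the whole sphere of $\mathbb R^k$ as the columns of $P$ if $p=1$, and as the rows of $J$ if $r=\infty$. Then $R,R'\le2$, and (5.1) gives a lower bound of order $1/T$ in dimension $e^{O(T)}$.

Restarting Algorithm 3.1 gives a bound for linear systems that is linear in the $\ell_p$ condition number. For $p=2$, this is the order shown to be optimal in [9].

**Corollary 6.1.** *Let $1<p<\infty$ and $0<\varepsilon\le1/2$. Let $A$ be an invertible $n\times n$ matrix with $\|A\|_{p\to p}\le1$ and $\|A^{-1}\|_{p\to p}\le K$, where $K$ is known. A vector $x$ with $\|Ax-b\|_p\le\varepsilon\|b\|_p$ can be found with $O(\beta_p^2K\ln(1/\varepsilon))$ products with $A$ and $A^\top$, where the implied constant is absolute. For $p\in\{1,\infty\}$, the same holds with $\ln\max\{n,8\}$ in place of $\beta_p$.*

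*Proof.* Start from $x=0$. If $w=b-Ax\ne0$, the instance $C=\mathbb B_p$, $Q=\{w/(K\|w\|_p)\}$ is admissible. Theorem 3.1 with $N=\lceil600\beta_p^2K\rceil$ returns a point $x'$ with residual at most $1/(2K)$. Replacing $x$ by $x+K\|w\|_p\,x'$ reduces $\|b-Ax\|_p$ by at least half. Repeat this $\lceil\log_2(1/\varepsilon)\rceil$ times. For $p\in\{1,\infty\}$, use the replacement of exponents in the proof of Theorem 6.1. $\square$

## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441–453.

[3] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012), 085004.

[4] F. Schöpfer, T. Schuster, A.K. Louis, An iterative regularization method for the solution of the split feasibility problem in Banach spaces, Inverse Probl. 24 (2008), 055008.

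[5] Y. Hao, J. Zhao, New Bregman projection algorithms for solving the split feasibility problem, J. Nonlinear Var. Anal. 7 (2023), 971–984.

[6] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004), 229–251.

[7] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992), 153–175.

[8] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, Proc. Conference on Learning Theory, 2020.

[9] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[10] O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874, 2026.

[11] A.S. Nemirovskii, Yu.E. Nesterov, Optimal methods of smooth convex minimization, USSR Comput. Math. Math. Phys. 25 (1985), 21–30.

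[12] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015), 1–14.

[13] J. Sherman, Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, Proc. ACM Symposium on Theory of Computing, 2017.

[14] I. Karmarkar, L. O'Carroll, A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv preprint, 2026.

[15] G. Kornowski, O. Shamir, The oracle complexity of simplex-based matrix games, arXiv:2412.06990; preliminary version in Proc. Conference on Learning Theory, 2025.

[16] D.L. Burkholder, Sharp inequalities for martingales and stochastic integrals, Astérisque 157–158 (1988), 75–94.

[17] D.J. Foster, A. Rakhlin, K. Sridharan, ZigZag: a new approach to adaptive online learning, Proc. Conference on Learning Theory, 2017.

[18] A. Ene, H.L. Nguyen, A. Vladu, Adaptive gradient methods for constrained convex optimization and variational inequalities, Proc. AAAI Conference on Artificial Intelligence, 2021.

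[19] R. Jiang, Q. Jin, A. Mokhtari, Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence, Proc. Conference on Learning Theory, 2023.

[20] J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces II: Function Spaces, Springer, 1979.

[21] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[22] T. Figiel, J. Lindenstrauss, V.D. Milman, The dimension of almost spherical sections of convex bodies, Acta Math. 139 (1977), 53–94.
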